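# Coset Codes Outperform Marton's Coding on a Family of 3-User Gaussian Classical-Quantum Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirty paper coding achieves the capacity region of every classical Gaussian vector broadcast channel, so coset codes have nothing to add there. We ask whether this remains true when the receivers obtain coherent or displaced thermal states, and show that it does not. We study a three-mode family with thermal noise $\nu\ge0$ and a separate energy constraint on each input. Receivers 2 and 3 have clean links of energy $N$ and capacity $C$, and the sum of their signals interferes at receiver 1 with nonzero gain. Let $\Gamma$ be the entropy that Gaussian interference of the same energy would add at receiver 1.

Coset codes serve all three receivers at their interference-free capacities if $\Gamma\ge C+\ln2$. When $N\ge5(1+\nu)$, this condition is necessary for any code. In contrast, for every fixed $k$, the $k$-letter Marton region contains these rates if and only if $\Gamma\ge2C$. Both converses follow from a rate loss theorem for arbitrarily distributed interference of bounded energy: precoding on this quantum link is lossless only if the receiver can itself recover the interference.

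## I. Introduction

We consider sending three private messages over a 3-user classical-quantum broadcast channel (3-CQBC). Gouiaa and Padakandla [1], building on the classical work of Padakandla and Pradhan [2], derive inner bounds for this problem from partitioned coset codes (PCCs). Their gain over Marton's coding [3] with unstructured IID codes has two sources. The interference at a receiver (Rx) is a bivariate function of the other signals, and coset codes make this function easier to decode. In addition, the alternative of precoding at the transmitter (Tx) incurs a *rate loss*.

The second source is absent on classical Gaussian channels. Costa's precoding is lossless [4], and it achieves the capacity region of the Gaussian vector broadcast channel for any number of Rxs [5]. This is the reason given in [2, footnote 3] for lattices being unnecessary there. We ask whether Gaussian *quantum* channels share this exemption. If they do not, then quantum noise by itself creates a use for algebraic structure.

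We answer this for the Gaussian analogue of the additive examples in [1]. Thm. 1 shows that, at every temperature, there are parameters for which coset codes achieve a boundary point of the capacity region that lies in no finite-letter Marton region. Under the energy condition $N\ge5(1+\nu)$, it also determines exactly when that point is achievable. The coset scheme attains this threshold, including the extra bit that it pays for Gaussian shaping. The main tool, Thm. 2, may be of separate interest because it allows the interference to be a codeword of an arbitrary code.

The closest earlier work is by Bernard and Padakandla [6]. They prove a rate loss on a qubit channel, for the causal capacity and for the single-letter non-causal expression, and use it to separate coset codes from single-letter IID strategies. Pereg [7] derives lower bounds for bosonic dirty paper coding and observes that Costa's coefficient need not be the best one. Degraded bosonic broadcast channels are studied in [8]. Marton's bound was recently shown to be suboptimal for a discrete two-receiver channel [9]. None of these works gives a coset code gain on a Gaussian broadcast channel, or a converse over all codes that matches such a gain.

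Decoding a sum of lattice codewords is a familiar idea from Gaussian interference and relay networks [10], [11], and our achievability proof is a special case of the scheme in [1]. Our contribution lies in the converses. Sec. III states the main result, Sec. IV proves achievability, Sec. V proves the rate loss theorem, and Secs. VI and VII apply it.

## II. Preliminaries and Problem Statement

Logarithms are natural. Let $g(x)=(x+1)\ln(x+1)-x\ln x$ and

$$
c_\lambda(x)\triangleq g(\lambda+x)-g(\lambda)=\int_0^1\ln\Big(1+\frac{x}{\lambda+w}\Big)\,dw .\tag{1}
$$

The function $c_\lambda$ is strictly increasing and concave, $c_\lambda(x)\le g(x)$, and $c_\lambda(x)\to0$ as $\lambda\to\infty$. For $v\in\mathbb C^n$, let $\tau_\lambda(v)$ be the $n$-mode thermal state with $\lambda$ photons per mode, displaced by $v$. Thus $\tau_0(v)$ is the coherent state $|v\rangle\langle v|$.

Random variables are functions of a point $\omega$ of a finite probability space. We use two kinds of *observation* of a random vector $V\in\mathbb C^n$:

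- $B_\lambda[V]$ is a quantum system in the state $\tau_\lambda(V)$.
- $[V]_\epsilon$ is $V$ plus $\mathcal{CN}(0,\epsilon I)$ noise.

Distinct observations are independent given $\omega$. Hence, for an observation $O$ and a collection $\Lambda$ of random variables and other observations,

$$
I(\omega;O|\Lambda)=I(\omega;O)-I(\Lambda;O).\tag{2}
$$

This quantity is subadditive in $O$. It cannot increase when $\Lambda$ is enlarged, and cannot decrease when $\Lambda$ is degraded. We use the following standard facts [12].

**(F1)** An $n$-mode state with mean photon number at most $nx$ has entropy at most $ng(x)$, and $\tau_\lambda(v)$ has entropy $ng(\lambda)$. So $I(\omega;B_\lambda[V])\le nc_\lambda(\mathbb E\|V\|^2/n)$.

**(F2)** Displacing $B_\lambda[V]$ by $[S]_\epsilon$ yields $B_{\lambda+\epsilon}[V+S]$. Heterodyning $B_\lambda[V]$ yields $[V]_{\lambda+1}$.

**(F3)** For random variables $M,\Lambda$,
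$$I(M;B_\lambda[V]\,|\Lambda)\le I(M;B_{\lambda+\epsilon}[V]\,|\Lambda)+nc_\lambda(\epsilon).$$
Indeed, the added noise does not lower the entropy given $\Lambda$. By data processing for $I(\omega;\cdot\,|M,\Lambda)$, it raises the entropy given $(M,\Lambda)$ by at most $nc_\lambda(\epsilon)$.

**Example 1.** Fix $\nu\ge0$ and $P,N,\alpha>0$. The input is $\underline x=(x_1,x_2,x_3)\in\mathbb C^3$, and the outputs $Y_1,Y_2,Y_3$ are in the state

$$
\rho_{\underline x}=\tau_\nu\big(x_1+\alpha(x_2+x_3)\big)\otimes\tau_\nu(x_2)\otimes\tau_\nu(x_3).
$$

Over $n$ uses, the inputs must satisfy

$$
\mathbb E\|X_1\|^2\le nP,\qquad \mathbb E\|X_j\|^2\le nN\quad(j=2,3).\tag{3}
$$

**Definition 1.** A code consists of an encoder acting on three independent uniform messages $M_1,M_2,M_3$, subject to (3), and a POVM at each Rx. A triple $(R_1,R_2,R_3)$ is *achievable* if, for every $\eta>0$ and all large $n$, some code has rates at least $R_j-\eta$ and average error probability at most $\eta$.

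Our benchmark is Marton's scheme with message splitting, superposition and binning. It has a codebook $U_A$ for each nonempty $A\subseteq\{1,2,3\}$, decoded by the Rxs in $A$. Let $\mathcal D_j=\{A:j\in A\}$. A family $\mathcal F$ of such sets is *up-closed* if it contains the supersets of its members. Write $U_{\mathcal F}=(U_A:A\in\mathcal F)$, and $r(\mathcal F)=\sum_{A\in\mathcal F}r_A$ for any numbers $r_A$.

**Definition 2.** Let $(U_A)$ and $X_1,X_2,X_3\in\mathbb C^k$ be any finitely valued random variables satisfying (3) with $n=k$. Put $\theta_A=H(U_A|U_{A'}:A'\supsetneq A)$. Consider the triples $R_j=\frac1k\sum_{A\ni j}r_{A,j}$ for which there are $r_{A,j},b_A\ge0$ such that, with $r_A=\sum_{j\in A}r_{A,j}$,

$$
b(\mathcal F)\ge\theta(\mathcal F)-H(U_{\mathcal F})\quad\text{for all up-closed }\mathcal F,\tag{4}
$$

$$
(r+b)(\mathcal D_j\setminus\mathcal F)\le\theta(\mathcal D_j\setminus\mathcal F)-H(U_{\mathcal D_j}|U_{\mathcal F},Y_j)\quad\text{for all }j\text{ and up-closed }\mathcal F\subsetneq\mathcal D_j.\tag{5}
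$$

The *$k$-letter Marton region* $\mathscr M_k$ is the closure of the set of all such triples.

For $k=1$, these are the covering and packing conditions of the unstructured region in [2, Sec. II-D], evaluated with quantum outputs. Time sharing is absorbed into $U_{123}$. The auxiliaries are not restricted in size and need not approximate Gaussians.

## III. Coset Codes in Gaussian Broadcast Communication

Define

$$
C_1=c_\nu(P),\qquad C=c_\nu(N),\qquad \Gamma=g(\nu+P+2\alpha^2N)-g(\nu+P).
$$

As in [1], we run Rxs 2 and 3 at their capacity $C$. Rx 1 can then receive at most $C_1$ (Sec. VI), and we ask when the triple $\underline C=(C_1,C,C)$ is achievable. If each output were replaced by a classical Gaussian one, Costa's scheme would achieve the corresponding triple for every $\alpha$.

**Theorem 1.** *Consider Ex. 1.*

*(a) If $\Gamma\ge C+\ln2$, then $\underline C$ is achievable with PCCs.*

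*(b) If $\underline C$ is achievable by any codes, then $\Gamma\ge C$. If in addition $N\ge5(1+\nu)$, then $\Gamma\ge C+\ln2$.*

*(c) For every $k\ge1$, $\underline C\in\mathscr M_k$ if and only if $\Gamma\ge2C$.*

The condition $N\ge5(1+\nu)$ implies $C\ge\ln6$ by (1), and $\Gamma$ increases continuously from $0$ to $\infty$ with $\alpha$. This gives the following.

**Corollary 1.** *Let $\nu\ge0$, $P>0$ and $N\ge5(1+\nu)$. Then $\underline C$ is achievable if and only if $\Gamma\ge C+\ln2$. On the nonempty interval of gains where $C+\ln2\le\Gamma<2C$, coset codes achieve $\underline C$ and no $\mathscr M_k$ contains it.*

For example, take $\nu=0$, $P=1$ and $N=5$, so that all outputs are pure. The two thresholds are $\alpha^2\approx4.24$ and $\alpha^2\approx32.65$. For fixed $\nu$ and $P$ and $N\to\infty$, the first threshold tends to $e^{C_1}$, while the second grows linearly in $N$.

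**Remark 1.** Thm. 1 concerns one boundary point. We do not determine the whole capacity region, the size of the rate gap, or the exact threshold for $N<5(1+\nu)$. The inputs are classical amplitudes, as befits a CQBC, so squeezed and entangled inputs are not considered.

### A. Key Elements of the Argument

The following picture is only a guide to the proofs. By (1), the quantum link resembles an average of classical links with noise variances $\nu+w$, $0<w<1$. Lossless precoding on a classical link with interference $S$ lets the Rx recover $X+\kappa S$, where $\kappa$ is Costa's coefficient. Here the coefficient is $P/(P+\nu+w)$, which varies with $w$. Recovering two different combinations of $X$ and $S$ reveals $S$.

Rx 1 must therefore decode the interference, and it has a rate budget $\Gamma$ for doing so. The interference has rate $2C$ under unstructured codes and $C+\ln2$ under coset codes.

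## IV. Decoding the Sum at Rx 1

We prove Thm. 1(a). The rates below are those of [1, Thm. 1] with independent auxiliaries. To cover our alphabets and three cost constraints, we give a short proof using the binning method of [13].

### A. Test Channel

Fix $P'<P$, $N'<N$, an integer $m$ and a prime $p>2m$. Let $J_1,J_2,J_3$ be independent complex integers whose real and imaginary parts are independent $\mathrm{Bin}(m,\frac12)$ variables. Regard them as elements of the additive group of $\mathbb F_{p^2}$. Then $J_\oplus=J_2\oplus J_3$ agrees with their integer sum. Put

$$
X_1=\sqrt{2P'/m}\,(J_1-\mathbb EJ_1),\qquad X_j=\sqrt{2N'/m}\,(J_j-\mathbb EJ_j)\quad(j=2,3).
$$

As $m\to\infty$, the central limit theorem shows that the averaged output states converge in trace norm to thermal states. Their entropies converge by lower semicontinuity and (F1). Also, $\mathrm{Bin}(m,\frac12)$ has entropy $\frac12\ln(\pi em/2)+o(1)$. Letting $m\to\infty$ and then $(P',N')\to(P,N)$, we obtain

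$$
I(J_1;Y_1|J_\oplus)\to C_1,\quad I(J_j;Y_j)\to C,\quad I(J_\oplus;Y_1)\to\Gamma,\quad H(J_\oplus)-H(J_2)\to\ln2.
$$

It therefore suffices to achieve $(R_1,R,R)$ whenever $R_1,R>0$ and

$$
R_1<H(J_1)-H(J_1|J_\oplus,Y_1),\qquad R<H(J_2)-\max\{H(J_2|Y_2),H(J_\oplus|Y_1)\}.\tag{6}
$$

The last bound tends to $\min\{C,\Gamma-\ln2\}$. Truncating each output at a large photon number preserves (6), so we may take the outputs to be finite dimensional.

### B. Code Structure and Encoding

Choose $s_1>H(J_1|J_\oplus,Y_1)$ and $s>\max\{H(J_2|Y_2),H(J_\oplus|Y_1)\}$ such that $s_1+R_1<H(J_1)$ and $s+R<H(J_2)$. Over $\mathbb F_{p^2}$, draw uniformly random parity check matrices $\mathsf H_1$ of rate $s_1$ and $\mathsf H_2=\mathsf H_3$ of rate $s$. Draw also message matrices $\mathsf E_1,\mathsf E_2,\mathsf E_3$ of rates $R_1,R,R$, and uniform syndromes $z_1,z_2,z_3$.

To send $m_j$, the Tx samples $J_j^n$ from its IID law conditioned on $\mathsf H_jJ_j^n=z_j$ and $\mathsf E_jJ_j^n=m_j$. The codes of users 2 and 3 are thus partitioned cosets of one linear code. If a conditioning event is empty or a codeword exceeds its energy limit, the Tx sends zero.

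### C. Decoding POVMs and Error Analysis

We use two standard hashing results for an IID finite source $J^n$ and a uniformly random linear map $\mathsf H$.

- If the rate of $\mathsf H$ is below $H(J)$, the expected variational distance of $\mathsf HJ^n$ from uniform tends to zero [14].
- If the rate exceeds $H(J|Y)$, for IID finite-dimensional quantum side information $Y^n$, then a POVM recovers $J^n$ from $(\mathsf HJ^n,Y^n)$ with vanishing expected error [15], [16].

By the first result, our experiment is asymptotically indistinguishable from one in which the $J_j^n$ are independent IID sequences and $(z_j,m_j)$ are computed from them. In that experiment, the energy limits hold with probability tending to one. By the second result, Rxs 2 and 3 recover their sequences, and Rx 1 recovers $J_\oplus^n$ from $\mathsf H_2J_\oplus^n=z_2\oplus z_3$. The gentle measurement lemma then lets Rx 1 recover $J_1^n$ from $(z_1,J_\oplus^n,Y_1^n)$. Fixing the matrices, the syndromes and the encoder's randomness gives a deterministic code. ∎

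## V. Rate Loss for Arbitrary Interference

In this section we consider a sequence of finite probability spaces, each carrying random vectors in some $\mathbb C^n$ with $\mathbb E\|\cdot\|^2=O(n)$. The dimension $n$ may grow or stay constant. We write $o(n)$ for a quantity whose ratio to $n$ tends to zero along the sequence.

### A. Resolved Vectors

**Definition 3.** A vector $S$ is *resolved by* $\Lambda$ if $I(\omega;[S]_\epsilon|\Lambda)=o(n)$ for every fixed $\epsilon>0$.

In words, once $\Lambda$ is known, a further look at $S$ of any fixed precision is asymptotically uninformative.

**Lemma 1.**

*(a) It suffices to check Def. 3 for one $\epsilon$, or to show $I(\omega;B_\lambda[S]\,|\Lambda)=o(n)$ for one fixed $\lambda$. Fixed linear combinations of vectors resolved by $\Lambda$ are resolved by $\Lambda$, and by any larger collection.*

*(b) Let a random variable $\Lambda$ resolve $S$, and let $\mathbb E\|X\|^2\le nx$. Then, uniformly in $\lambda\ge0$,*
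$$I(\omega;B_\lambda[X+S]\,|\Lambda)\le nc_\lambda(x)+o(n).$$

*(c) Suppose in (b) that $x$ is fixed and $I(\omega;B_\nu[X+S]\,|\Lambda)\ge nc_\nu(x)-o(n)$. Then $\mathbb E\|X\|^2=nx-o(n)$, and $\mathbb E\langle X,S'\rangle=o(n)$ for every $S'$ resolved by $\Lambda$.*

*Proof.* (a) Averaging $l$ copies of $[S]_\epsilon$ gives $[S]_{\epsilon/l}$. A linear combination of noisy observations is a noisy observation of the linear combination. Now use (2) and (F2).

(b) By (F3) and (F2), the left side is at most
$$ng(\epsilon)+I(\omega;B_\lambda[X])+I(\omega;[S]_\epsilon|\Lambda).$$
Apply (F1), and let $\epsilon\to0$ after taking the limit along the sequence.

(c) Apply (b) to the decomposition $(X-tS')+(S+tS')$. This gives $\mathbb E\|X-tS'\|^2\ge nx-o(n)$ for each fixed $t\in\mathbb C$. Take $t=0$, and then arbitrarily small real and imaginary $t$ of both signs. ∎

### B. Entropy Derivatives as Projections

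Let $\lambda,\mu>0$, $B=B_\lambda[V]$ and $T=B_\mu[S]$, so that $BT$ has state $\rho_\omega=\tau_\lambda(V)\otimes\tau_\mu(S)$ given $\omega$. Consider $n$-tuples $K=(K_i(\omega))$ of bounded operators on $BT$. For $0<w<1$, put

$$
\langle K,K'\rangle_w=\sum_{i=1}^n\mathbb E\operatorname{tr}\rho_\omega\big[(1-w)K_i^\dagger K'_i+wK'_iK_i^\dagger\big].
$$

These inner products give equivalent norms. In particular,

$$
\|K\|_w^2\le2\|K\|_{1/2}^2\ \text{ for all }w,\qquad \|K\|_{1/2}^2\le\tfrac52\|K\|_w^2\ \text{ for }\tfrac15\le w\le\tfrac45.\tag{7}
$$

Let $\mathcal K$ be the completion. For a random variable $U$, let $\mathcal K^U$ be the closure of the tuples that depend on $\omega$ only through $U$. Let $\Pi^U_w$ be the $w$-orthogonal projection onto $\mathcal K^U$.

We identify a random vector $X$ with the tuple $(X_iI)$, so that $\|X\|_w^2=\mathbb E\|X\|^2$. The tuples $a$ and $a'$ of annihilation operators of $B$ and $T$ are limits of their Fock truncations, so they lie in every $\mathcal K^U$. The noise $Z=a-V$ is orthogonal to all random vectors, and $\|Z\|_w^2=n(\lambda+w)$.

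**Lemma 2.**
$$
\partial_\lambda H(BT|U)=\int_0^1\frac{\|\Pi_w^U(a-V)\|_w^2}{(\lambda+w)^2}\,dw,\qquad
\partial_\mu H(BT|U)=\int_0^1\frac{\|\Pi_w^U(a'-S)\|_w^2}{(\mu+w)^2}\,dw .
$$

This is the quantum de Bruijn identity [17], combined with the integral representation of the Kubo–Mori metric [18]. We use it as one uses the classical I-MMSE relation [19]. A proof is given in Appendix A.

### C. The Rate Loss Theorem

**Theorem 2.** *Fix $\nu\ge0$ and $P>0$. Let $Q,M,\Sigma,X,S$ be random variables such that $Q$ is a function of $\Sigma$, $S$ is resolved by $\Sigma$, $\mathbb E\|S\|^2=O(n)$ and $\mathbb E\|X\|^2\le nP$. Let $Y=B_\nu[X+S]$, and suppose that*

$$
I(M;Y|Q)-I(M;\Sigma|Q)\ge nc_\nu(P)-o(n).\tag{8}
$$

*Then (i) $S$ is resolved by $(Q,Y)$, and (ii) if $n$ is constant, $S$ is resolved by $Q$ alone.*

The left side of (8) is the precoding rate when the Tx knows $\Sigma$ and the Rx knows $Q$.

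*Proof.* Put $V=X+S$, take $B,T$ as above, and define
$$F(\lambda,\mu)=I(M;BT|Q)-I(M;\Sigma|Q).$$

*Two bounds on $F$.* The chain rule gives $F\le I(M;BT|\Sigma)$, to which Lemma 1(b) applies. For a lower bound, discard $T$ and use (F3) and (8). Thus, for some positive $\delta\to0$, and for all $\lambda>\nu$ and $\mu\ge1$,

$$
nc_\nu(P)-n[g(\lambda)-g(\nu)]-n\delta^2\le F(\lambda,\mu)\le nc_\lambda(P)+n\delta^2.\tag{9}
$$

We may assume $\delta\le1$. Fix $L\ge2$, and let $\mathrm{Av}$ denote the uniform average over
$$(\lambda,\mu,w)\in(\nu,\nu+\delta]\times[1,L]\times(0,1).$$
Implied constants may depend on $\nu,P,L$. Put $\sigma=\lambda+w$, and suppress the subscript $w$. The operator $\Delta=\Pi^{QM}-\Pi^Q$ is an orthogonal projection that annihilates $a$ and $a'$. By Lemma 2,

$$
-\partial_\lambda F=\int_0^1\frac{\|\Delta Z\|^2}{\sigma^2}\,dw,\qquad-\partial_\mu F=\int_0^1\frac{\|\Delta S\|^2}{(\mu+w)^2}\,dw.\tag{10}
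$$

The two sides of (9) differ by $n[g(\lambda+P)-g(\nu+P)]+2n\delta^2=O(n\delta)$. Integrating (10) in $\mu$ therefore gives

$$
\mathrm{Av}\,\|\Delta S\|^2=O(n\delta).\tag{11}
$$

Next, integrate (10) in $\lambda$. Use the lower bound in (9) as $\lambda\downarrow\nu$ and the upper bound at $\lambda=\nu+\delta$. This gives

$$
\mathrm{Av}\,\frac{\|\Delta Z\|^2}{\sigma^2}\ge\Phi-2n\delta,\qquad
\Phi\triangleq n\,\frac{c_\nu(P)-c_{\nu+\delta}(P)}{\delta}=\mathrm{Av}\,\frac{nP}{\sigma(\sigma+P)}\le\frac{ng(\delta)}\delta.\tag{12}
$$

*Every Costa combination can be estimated.* Let $\kappa=P/(\sigma+P)$ and

$$
\xi\triangleq\frac Z\sigma-\frac{a-S}{\sigma+P}=\frac{PZ-\sigma X}{\sigma(\sigma+P)}=\frac{Pa}{\sigma(\sigma+P)}-\frac{X+\kappa S}{\sigma}.
$$

The second expression gives $\|\xi\|^2\le nP/(\sigma(\sigma+P))$, so $\mathrm{Av}\|\xi\|^2\le\Phi$. Put
$$d_1=\|(1-\Pi^{QM})(X+\kappa S)\|^2.$$
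The third expression gives $\|\Delta\xi\|^2\le\|\Pi^{QM}\xi\|^2=\|\xi\|^2-d_1/\sigma^2$. The first gives $\Delta Z/\sigma=\Delta\xi-\Delta S/(\sigma+P)$. Hence

$$
\frac{\|\Delta Z\|^2}{\sigma^2}\le\|\xi\|^2-\frac{d_1}{\sigma^2}+\frac2P\|\xi\|\,\|\Delta S\|+\frac{\|\Delta S\|^2}{P^2}.
$$

Average this inequality, and use (11), (12) and Cauchy–Schwarz. The terms $\Phi$ cancel. Since $\sigma\le\nu+2$, we obtain

$$
\mathrm{Av}\,d_1=O\big(n\sqrt{g(\delta)}+n\delta\big)=o(n).\tag{13}
$$

*Two combinations reveal $S$.* Let $d_0(\lambda,\mu)$ be the squared distance from $S$ to $\mathcal K^Q$ in $\|\cdot\|_{1/2}$. Take $w_1\in[\frac15,\frac25]$ and $w_2\in[\frac35,\frac45]$. The corresponding coefficients satisfy $\kappa_1-\kappa_2\ge P/(5(\nu+P+2)^2)$, and
$$S=\frac{(X+\kappa_1S)-(X+\kappa_2S)}{\kappa_1-\kappa_2}.$$
By (7), the squared distance from $S$ to $\mathcal K^{QM}$ is $O(d_1(w_1)+d_1(w_2))$. Moreover,
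$$\|(1-\Pi^Q)S\|^2=\|(1-\Pi^{QM})S\|^2+\|\Delta S\|^2.$$
Use this identity at $w_1$, and average over $w_1,w_2,\lambda,\mu$. By (11) and (13),

$$
\mathrm{Av}\,d_0=o(n).\tag{14}
$$

*Proof of (i).* Let
$$\Psi(\lambda,\mu)=I(\omega;T|Q,B)=H(BT|Q)-H(B|Q)-ng(\mu).$$
We have $ng'(\mu)=\int_0^1\|a'-S\|^2(\mu+w)^{-2}dw$. So Lemma 2 and (7) give, for $\mu\ge1$,

$$
-\partial_\mu\Psi=\int_0^1\frac{\|(1-\Pi^Q)S\|^2}{(\mu+w)^2}\,dw\le2d_0(\lambda,\mu).
$$

By (14), some $\lambda>\nu$ satisfies $\Psi(\lambda,1)\le\Psi(\lambda,L)+o(n)$. Since $B$ is a degraded version of $Y$, (2) and (F1) yield

$$
I(\omega;B_1[S]\,|Q,Y)\le\Psi(\lambda,1)\le nc_L(\mathbb E\|S\|^2/n)+o(n).
$$

As $L$ is arbitrary, the left side is $o(n)$. Lemma 1(a) now proves (i).

*Proof of (ii).* By (14), there are $(\lambda,\mu)$ in the averaging range and bounded tuples $K=K(Q)$ with $\|K-S\|_{1/2}\to0$. The state $\rho_\omega$ is the mixture of the coherent states $|\beta\rangle$ with $\beta=([V]_\lambda,[S]_\mu)$. Let $(S',\beta')$ be a conditionally independent copy of $(S,\beta)$ given $Q$. Then

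$$
(S_i'-S_i)\langle\beta'|\beta\rangle=\langle\beta'|(K_i-S_i)|\beta\rangle-\langle\beta'|(K_i-S_i')|\beta\rangle .
$$

Bound the two terms by the norms of $(K_i-S_i)|\beta\rangle$ and $(K_i-S_i')^\dagger|\beta'\rangle$. With $D=S-S'$, this gives

$$
\mathbb E\big[\|D\|^2e^{-\|\beta-\beta'\|^2}\big]\le4\|K-S\|_{1/2}^2\to0 .
$$

Since $n$ is constant, $\beta-\beta'$ has bounded second moment. Hence $D\to0$ in probability.

Fix $t>0$, and let $p=\Pr(\|D\|>t)$, which tends to zero. Conditioning on whether this event occurs, we obtain

$$
I(\omega;[S]_1|Q)=I(S;[S]_1|Q,S')\le I(D;[D]_1)\le h_b(p)+n\ln(1+t^2)+pn\ln(1+O(1/p)),
$$

where $h_b$ is the binary entropy. Letting $t\to0$ after the limit proves (ii). ∎

## VI. A Converse for Arbitrary Codes

We prove Thm. 1(b). Take a sequence of codes achieving $(R_1,C,C)$, and put $\omega=(M_1,M_2,M_3)$, $\Sigma=(M_2,M_3)$ and $W=X_2+X_3$.

Fano's inequality and the Holevo bound give $I(M_j;Y_j)\ge nC-o(n)$ for $j=2,3$. By (F1), $I(\omega;Y_j|M_j)=o(n)$. Thus $M_j$ resolves $X_j$, and $\Sigma$ resolves $W$. Lemma 1(b) gives
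$$I(M_1;Y_1)\le I(\omega;Y_1|\Sigma)\le nC_1+o(n),$$
so $R_1\le C_1$. From now on, let $R_1=C_1$.

### A. Step I: The Interference Has Rate at Most $\Gamma$

The messages are independent, so conditioning $I(M_j;Y_j)$ on other messages cannot reduce it. Apply Lemma 1(c) with $\Lambda=M_3$, $M_2$ and $\Sigma$ in turn. We obtain

$$
\mathbb E\|X_j\|^2=nN-o(n)\ \ (j=2,3),\qquad \mathbb E\langle X_2,X_3\rangle=o(n),\qquad\mathbb E\langle X_1,W\rangle=o(n).\tag{15}
$$

By (F1), $I(\omega;Y_1)\le n(C_1+\Gamma)+o(n)$. Subtracting $I(\omega;Y_1|\Sigma)\ge nC_1-o(n)$ gives $I(\Sigma;Y_1)\le n\Gamma+o(n)$.

Thm. 2(i) applies with constant $Q$, $M=M_1$ and $S=\alpha W$. It shows that $Y_1$ resolves $W$. Fix $\epsilon>0$ and put $O=[W]_\epsilon$. By (2),

$$
I(\omega;O)=I(Y_1;O)+o(n)\le I(Y_1;\Sigma)+I(\omega;O|\Sigma)+o(n)\le n\Gamma+o(n).\tag{16}
$$

### B. Step II: The Interference Has Rate at Least $C+\ln2$

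Write $I(\omega;O)=I(M_2;O)+I(\omega;O|M_2)$. The system $B_{\nu+2\epsilon}[X_3]$ can be prepared from $O-[X_2]_\epsilon$, and $M_2$ resolves $X_2$. So (F3) gives

$$
I(\omega;O|M_2)\ge I(\omega;Y_3|M_2)-ng(2\epsilon)-o(n)\ge nC-ng(2\epsilon)-o(n).\tag{17}
$$

Letting $\epsilon\to0$ in (16) and (17) already proves $\Gamma\ge C$.

Now assume $N\ge5(1+\nu)$, and introduce the further observation $O'=[X_2]_N$. With $h$ denoting differential entropy,

$$
I(M_2;O)\ge h(O+O')-h(O+O'|M_2)-I(\omega;O'|O).\tag{18}
$$

We bound the three terms, starting with the last.

By (15), $O'-O/2$ has energy $n(\frac32N+\frac\epsilon4)+o(n)$. Hence

$$
I(\omega;O'|O)\le h(O'-O/2)-n\ln(\pi eN)\le n\ln\Big(\frac32+\frac\epsilon{4N}\Big)+o(n).\tag{19}
$$

Next, $O+O'-2[X_2]_\epsilon$ is distributed as $[X_3]_{N+5\epsilon}$. Since $M_2$ resolves $X_2$,

$$
h(O+O'|M_2)\le h(O+O'|M_2,[X_2]_\epsilon)+o(n)\le n\ln\big(\pi e(2N+5\epsilon)\big)+o(n).\tag{20}
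$$

For the first term, we use the fact that a capacity-achieving code nearly reproduces the optimal output in relative entropy (cf. [20]). Fano's inequality gives $I(\Sigma;Y_2Y_3)\ge2nC-o(n)$. The averaged state $\bar\rho$ of $Y_2Y_3$ therefore satisfies

$$
D\big(\bar\rho\,\|\,\tau_{\nu+N}(0)\big)\le2ng(\nu+N)-H(\bar\rho)=o(n).
$$

Heterodyne both outputs, and add Gaussian noise to bring each noise variance from $1+\nu$ to $N/5$. Then form twice the first result plus the second. This channel maps $\bar\rho$ to the law of $[2X_2+X_3]_N$, and maps the thermal state to $\mathcal{CN}(0,6NI)$. The relative entropy between these two laws is thus $o(n)$. By (15), the first law has energy $6nN+o(n)$. Consequently,

$$
h(O+O')\ge h([2X_2+X_3]_N)\ge n\ln(6\pi eN)-o(n).\tag{21}
$$

Combining (16)–(21),

$$
\Gamma\ge C-g(2\epsilon)+\ln\frac{6N}{2N+5\epsilon}-\ln\Big(\frac32+\frac\epsilon{4N}\Big).
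$$

The right side tends to $C+\ln2$ as $\epsilon\to0$. ∎

## VII. The Threshold of Unstructured IID Codes

We prove Thm. 1(c). Suppose first that $\Gamma\ge2C$. Take $U_1=X_1$, $U_{12}=X_2$ and $U_{13}=X_3$ as in Sec. IV-A, with the other auxiliaries constant and all $b_A=0$. In the limit, (5) becomes

$$
R_1\le C_1,\quad R_j\le C,\quad R_1+R_j\le c_\nu(P+\alpha^2N)\ \ (j=2,3),\quad R_1+R_2+R_3\le C_1+\Gamma .
$$

Concavity gives $c_\nu(P+\alpha^2N)\ge C_1+\Gamma/2$. So $\underline C\in\mathscr M_1$, and taking IID copies shows $\underline C\in\mathscr M_k$.

Conversely, fix $k$ and take a sequence of choices in Def. 2 whose rates tend to $\underline C$. We use Sec. V with $n=k$. Put

$$
U^j=U_{\mathcal D_j},\qquad U^0=(U_{123},U_{23}),\qquad Q=(U_{123},U_{12},U_{13}),\qquad\Sigma=(U^2,U^3).
$$

With $\phi_A=\theta_A-r_A-b_A$, conditions (4) and (5) read

$$
r(\mathcal F)+\phi(\mathcal F)\le H(U_{\mathcal F}),\qquad\phi(\mathcal D_j\setminus\mathcal F)\ge H(U^j|U_{\mathcal F},Y_j).\tag{22}
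$$

*The links to Rxs 2 and 3 are saturated.* Let $\Theta=H(\Sigma)-\phi(\mathcal D_2\cup\mathcal D_3)$. Use (22) for the families $\mathcal D_2\cup\mathcal D_3$, $\mathcal D_2$ and $\mathcal D_3\setminus\mathcal D_2$. This gives

$$
k(R_2+R_3)\le\Theta\le I(U^2;Y_2)+I(U^3;Y_3|U^0)-I(U^2;U^3|U^0)\le2kC.
$$

The same holds with 2 and 3 exchanged. Therefore

$$
\Theta\to2kC,\qquad I(U^j;Y_j)\to kC\ \ (j=2,3),\qquad I(U^2;U^3|U^0)\to0.\tag{23}
$$

In particular, $U^j$ resolves $X_j$ for $j=2,3$. Also,
$$I(U^3;Y_3|U^2)\ge I(U^3;Y_3|U^0)-I(U^2;U^3|U^0)\to kC.$$
Lemma 1(c) thus gives $\mathbb E\langle X_2,X_3\rangle\to0$.

*The public codewords at Rx 1 resolve the sum.* Use (22) for the family of all sets and for $\phi_1$. We obtain

$$
k(R_1+R_2+R_3)\le\Theta+H(U_1|\Sigma)-H(U_1|Q,Y_1)=\Theta+I(U_1;Y_1|Q)-I(U_1;\Sigma|Q).
$$

So (8) holds with $M=U_1$. By Thm. 2(ii), $Q$ resolves $X_2+X_3$. The left side of (8) is at most $I(U_1;Y_1|\Sigma)$, so Lemma 1(c) also gives $\mathbb E\langle X_1,X_2+X_3\rangle\to0$. By (F1),

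$$
I(U^1;Y_1)\le k(C_1+\Gamma)+o(1).\tag{24}
$$

*The private codewords of Rxs 2 and 3 carry nothing.* The pair $(U_{12},U^3)$ contains $Q$. It therefore resolves both $X_2+X_3$ and $X_3$, and hence $X_2$. By the chain rule,

$$
I(\omega;Y_2|U^0,U_{12})\le I(U^2;U^3|U^0)+I(\omega;Y_2|U^2)+I(\omega;Y_2|U_{12},U^3).
$$

All three terms vanish, by (23) and Lemma 1(b) with $X=0$. By symmetry,

$$
I(U_j;Y_j|U^0,U_{1j})\to0\qquad(j=2,3).\tag{25}
$$

*The codeword shared by Rxs 2 and 3 does not help.* By (22), (23) and $I(U^2;U^3)\ge H(U^0)$,

$$
\begin{aligned}
\phi_{123}+\phi_{23}&=\phi(\mathcal D_2)+\phi(\mathcal D_3)-\phi(\mathcal D_2\cup\mathcal D_3)\\
&\ge H(U^2|Y_2)+H(U^3|Y_3)-H(\Sigma)+\Theta\ \ge\ H(U^0)-o(1).
\end{aligned}
$$

Since (22) also gives $\phi_{123}\le H(U_{123})$, it follows that

$$
\phi_{23}\ge H(U_{23}|U_{123})-o(1).\tag{26}
$$

Finally, the joint entropy of all seven auxiliaries is at most
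$$H(U^1)+H(U_{23}|U_{123})+\sum_{j=2,3}H(U_j|U^0,U_{1j}).$$
Subtract the lower bounds on $\phi(\mathcal D_1)$, $\phi_2$ and $\phi_3$ from (22), and the bound on $\phi_{23}$ from (26). The first inequality in (22) then yields

$$
k(R_1+R_2+R_3)\le I(U^1;Y_1)+\sum_{j=2,3}I(U_j;Y_j|U^0,U_{1j})+o(1).
$$

By (24) and (25), $C_1+2C\le C_1+\Gamma$. ∎

**Remark 2.** The different thresholds in parts (b) and (c) come from the two parts of Thm. 2. At fixed block length, the interference must already be determined by the public codewords that Rx 1 decodes. At growing block length, it need only be recoverable from $Y_1$. Coset codes exploit this difference.

## Appendix A: Proof of Lemma 2

The two identities are symmetric, so we prove the first. Both sides are averages over the values of $U$, so we may take $U$ constant. Write $\bar\rho_\lambda=\mathbb E\rho_\omega=\sum_jp_j|j\rangle\langle j|$. This state is faithful and has finite photon number moments of all orders, so each $|j\rangle$ lies in the domain of the number operator. Put $a^i_{jl}=\langle j|a_i|l\rangle$.

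*The derivative.* We have

$$
H(\bar\rho_{\lambda'})-H(\bar\rho_\lambda)=-\sum_j\big(\langle j|\bar\rho_{\lambda'}|j\rangle-p_j\big)\ln p_j-D(\bar\rho_{\lambda'}\|\bar\rho_\lambda).
$$

By joint convexity, the last term is at most $D(\tau_{\lambda'}(0)\|\tau_\lambda(0))=O((\lambda'-\lambda)^2)$.

Thermal eigenvalues decay geometrically in the photon number, and those of $\tau_{\lambda+1}$ decay more slowly than those of $\tau_{\lambda'}$ for $\lambda'$ near $\lambda$. Working in each displaced Fock basis, we therefore find a constant $c$ such that

$$
\pm\partial_{\lambda'}\bar\rho_{\lambda'}\le c\,\bar\rho_{\lambda+1},\qquad\sum_i\big(a_i\bar\rho_\lambda a_i^\dagger+a_i^\dagger\bar\rho_\lambda a_i\big)\le c\,\bar\rho_{\lambda+1}.\tag{27}
$$

The second bound also uses $(Z_i+v)\rho(Z_i+v)^\dagger\le2Z_i\rho Z_i^\dagger+2|v|^2\rho$, and its analogue for $Z_i^\dagger$. Moreover,

$$
-\sum_j\langle j|\bar\rho_{\lambda+1}|j\rangle\ln p_j=H(\bar\rho_{\lambda+1})+D(\bar\rho_{\lambda+1}\|\bar\rho_\lambda)<\infty .\tag{28}
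$$

We may thus differentiate termwise. With $\dot p_j=\langle j|\partial_\lambda\bar\rho_\lambda|j\rangle$, we get $\partial_\lambda H=-\sum_j\dot p_j\ln p_j$, and this series converges absolutely.

Displaced thermal states, and hence their mixtures, obey the heat equation
$$\partial_\lambda\rho=\sum_i\Big(a_i\rho a_i^\dagger+a_i^\dagger\rho a_i-\tfrac12\{a_ia_i^\dagger+a_i^\dagger a_i,\rho\}\Big).$$
It follows that
$$\dot p_j=\sum_{i,l}\big(|a^i_{jl}|^2+|a^i_{lj}|^2\big)(p_l-p_j).$$
In $\sum_j\dot p_j\ln p_j$, the part containing $p_l$ converges absolutely by (27) and (28). The part containing $p_j$ then does so too. We may therefore symmetrize in $j$ and $l$, which gives

$$
\partial_\lambda H(\bar\rho_\lambda)=\sum_{i,j,l}|a^i_{jl}|^2(p_j-p_l)(\ln p_j-\ln p_l).\tag{29}
$$

*The projection.* The thermal form of $\rho_\omega$ gives $Z_i\rho_\omega=\frac\lambda{\lambda+1}\rho_\omega Z_i$. Consequently,
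$$(1-w)Z_i\rho_\omega+w\rho_\omega Z_i=(\lambda+w)[\rho_\omega,a_i].$$
For a bounded tuple $K$ that does not depend on $\omega$, with matrix entries $K^i_{jl}$, this yields

$$
\langle K,Z\rangle_w=(\lambda+w)\sum_{i,j,l}\overline{K^i_{jl}}\,(p_j-p_l)\,a^i_{jl},\qquad
\|K\|_w^2=\sum_{i,j,l}|K^i_{jl}|^2\big(wp_j+(1-w)p_l\big).
$$

Maximizing $|\langle K,Z\rangle_w|^2/\|K\|_w^2$ over such $K$, we find

$$
\frac{\|\Pi^U_wZ\|_w^2}{(\lambda+w)^2}=\sum_{i,j,l}\frac{|a^i_{jl}|^2(p_j-p_l)^2}{wp_j+(1-w)p_l}.
$$

The integral of the right side over $w\in(0,1)$ equals (29). It is at most $ng'(\lambda)$, so the derivative is locally bounded and may be integrated as in Sec. V. ∎
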